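\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathbb{S}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Sharp criteria for the log-unimodality of free positive multiplicative Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the initial distributions $\nu$ on $(0,\infty)$ for which the law $\sigma_t\boxtimes\nu$ of free positive multiplicative Brownian motion is log-unimodal for all large $t$. They include every log-unimodal $\nu$, symmetric or not. They include every $\nu$ supported on $[\alpha,\beta]$ if and only if $\beta/\alpha<7+4\sqrt3$, and in that case we find the optimal uniform time in closed form. For multiplicatively symmetric log-unimodal $\nu$, log-unimodality at all times is extended to a class of semigroups with jumps. An example shows that the free multiplicative convolution of two symmetric log-unimodal laws need not be log-unimodal.
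\end{abstract}

\section{Introduction}

This paper sharpens and extends the results of Hasebe, Ueda and Wang \cite{HWU} on the shape of free positive multiplicative Brownian motion.

Free multiplicative Brownian motions go back to Biane \cite{Bia97a,Bia98}. The positive one, started from a probability measure $\nu$ on $\R_+=(0,\infty)$, has law $\sigma_t\boxtimes\nu$ at time $t$, where
\[
\Sigma_{\sigma_t}(z)=\exp\left(\frac t2\cdot\frac{z+1}{z-1}\right).
\]
Its density was computed by Zhong \cite{Zhong}. Unimodality was studied by Hasebe and Ueda for additive and unitary free Brownian motions \cite{HU18,HU21}, and by Hasebe and Sakuma for additive free L\'evy processes \cite{HS}.

A probability measure on $\R$ is \emph{unimodal} if, apart from a possible atom at some point, it has a density which is non-decreasing to the left of that point and non-increasing to the right. Following \cite{HWU}, we call a probability measure $\nu$ on $\R_+$ \emph{log-unimodal} if its push-forward $\tilde\nu=\log_*\nu$ is unimodal, and \emph{multiplicatively symmetric} if $\tilde\nu$ is symmetric about $0$. Two sufficient conditions were established in \cite{HWU}. If $\nu$ is multiplicatively symmetric and log-unimodal, then so is $\sigma_t\boxtimes\nu$ for all $t>0$ \cite[Theorem 4.2]{HWU}. If $\nu$ is supported on $[\alpha,\beta]$ with $\beta^4-3\alpha^4<2\alpha^3\beta$, that is, with $\beta/\alpha<1.574\ldots$, then $\sigma_t\boxtimes\nu$ is log-unimodal from an explicit time $D_{\alpha,\beta}$ on \cite[Theorem 4.4]{HWU}. Problem 4.3 of that paper asks whether $\sigma_t$ may be replaced in the first result by any symmetric log-unimodal law. Problem 4.7 asks whether the restriction on $\beta/\alpha$ may be removed from the second. We know of no later progress on these two questions.

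Our results rest on the quantity
\begin{equation}\label{eq:N}
N(\nu)=\#\left\{r>0:\int_0^\infty\frac{\xi(\xi-r)}{(\xi+r)^3}\,d\nu(\xi)=0\right\},
\end{equation}
where zeros are counted with multiplicity. It is conserved by the Brownian motion. Theorem \ref{thm:modes} shows that $\log_*(\sigma_t\boxtimes\nu)$ always has at least $(N(\nu)+1)/2$ modes, and that it has exactly this many for large $t$ if $\tilde\nu$ has monotone tails, for instance if it has compact support. This leads in Theorem \ref{thm:criterion} to a necessary and sufficient condition for eventual log-unimodality, valid for all $\nu$. In particular, log-unimodality at a single time $s\ge0$ implies log-unimodality at all large times, with no assumption of symmetry or bounded support.

In Theorem \ref{thm:sharp} we obtain the optimal form of \cite[Theorem 4.4]{HWU}. If $\nu$ is supported on $[\alpha,\beta]$ and $\beta/\alpha<7+4\sqrt3=13.928\ldots$, then $\sigma_t\boxtimes\nu$ is log-unimodal for
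\begin{equation}\label{eq:T}
t\ge T_{\alpha,\beta}:=\frac{4(\beta-\alpha)}{\sqrt{14\alpha\beta-\alpha^2-\beta^2}}\,\arccos\frac{6\alpha\beta-\alpha^2-\beta^2}{2(\alpha+\beta)\sqrt{\alpha\beta}}.
\end{equation}
Neither the ratio nor the time can be improved, so Problem 4.7 has a negative answer. For comparison, $\beta/\alpha=3/2$ gives $T_{\alpha,\beta}\approx0.167$ and $D_{\alpha,\beta}\approx40.6$. A scaling limit yields the optimal constant for additive free Brownian motion, which was asked for in \cite[Problem 3.3]{HU18}; see Corollary \ref{cor:additive}.

Finally we replace $\sigma_t$ by other laws. Theorem \ref{thm:jumps} shows that for a compactly supported $\boxtimes$-infinitely divisible semigroup with jumps, every compactly supported initial distribution gives eventual log-unimodality. Theorem \ref{thm:symmetric} extends \cite[Theorem 4.2]{HWU} to symmetric semigroups whose jumps satisfy a monotonicity condition. Example \ref{ex:counter} answers Problem 4.3 in the negative.

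Section \ref{sec2} rewrites the known tools in the logarithmic variable. Section \ref{sec3} studies $N(\nu)$ and proves two estimates for classical convolutions. Section \ref{sec4} contains the main results and their proofs.

\section{Preliminaries}\label{sec2}

Compact support on $\R_+$ always means support in some $[\alpha,\beta]$ with $0<\alpha<\beta<\infty$. We use three classical facts about probability measures on $\R$; see \cite{Sato}. Weak limits of unimodal laws are unimodal. The convolution of two symmetric unimodal laws is unimodal (Wintner). The convolution of a unimodal law with a log-concave density is unimodal (Ibragimov \cite{I56}).

\subsection{Free multiplicative convolution}

For a probability measure $\nu$ on $\R_+$, let $\psi_\nu(z)=\int\frac{\xi z}{1-\xi z}\,d\nu(\xi)$ and $\eta_\nu=\psi_\nu/(1+\psi_\nu)$ on $\C\setminus[0,\infty)$, and let $\Sigma_\nu(z)=\eta_\nu^{-1}(z)/z$ for $z<0$. Then $\Sigma_{\mu\boxtimes\nu}=\Sigma_\mu\Sigma_\nu$ \cite{BV93}. The map $z\mapsto-e^{-z}$ sends the strip $\St=\{|\Im z|<\pi\}$ conformally onto $\C\setminus[0,\infty)$, and we put
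\[
F_\nu(z)=\frac12+\psi_\nu(-e^{-z})=\frac12\int_\R\tanh\frac{z-y}{2}\,d\tilde\nu(y),\qquad z\in\St.
\]
On $\R$, the derivative $F_\nu'$ is the convolution of $\tilde\nu$ with the logistic density. Hence $F_\nu\colon\R\to(-\frac12,\frac12)$ has a real analytic inverse $K_\nu$. The definition of $\Sigma_\nu$ gives
\[
K_\nu=K_0+L_\nu,\qquad K_0(a)=\log\frac{1+2a}{1-2a},\qquad L_\nu(a)=-\log\Sigma_\nu\left(\frac{2a-1}{2a+1}\right).
\]
It follows that
\begin{equation}\label{eq:add}
K_{\mu\boxtimes\nu}=K_\nu+L_\mu,\qquad L_{\sigma_t}(a)=ta.
\end{equation}

Two further results are needed, but only from Theorem \ref{thm:jumps} on. Biane's subordination theorem \cite{Bia98} gives an analytic map $\omega\colon\St\to\St$, real on $\R$, such that $F_{\mu\boxtimes\nu}=F_\nu\circ\omega$. By \cite[Theorem 6.13]{BV93}, $\mu$ is $\boxtimes$-infinitely divisible exactly when $L_\mu$ extends analytically to $(\C\setminus\R)\cup(-\frac12,\frac12)$ with $\Im L_\mu\ge0$ on $\C^+$. In Nevanlinna form this means that
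\begin{equation}\label{eq:LK}
L_\mu(a)=\kappa_0+\kappa_1a+\int_{|s|\ge1/2}\left(\frac1{s-a}-\frac1s\right)d\rho(s),
\end{equation}
where $\kappa_0\in\R$, $\kappa_1\ge0$, and $\rho$ is a positive measure with $\int s^{-2}d\rho(s)<\infty$. The semigroup $\mu^{\boxtimes t}$ is defined by $L_{\mu^{\boxtimes t}}=tL_\mu$. We say that it \emph{has jumps} if $\rho\ne0$. Otherwise $\mu^{\boxtimes t}$ is a dilation of $\sigma_{\kappa_1t}$, where $\sigma_0=\delta_1$.

\subsection{Density function of $\log_*(\sigma_t\boxtimes\nu)$}

Fix $\nu$. For $x\in\R$ and $0<\theta\le\pi$, set
\[
H_\theta(x)=\int_\R\frac{d\tilde\nu(y)}{\cosh(x-y)-\cos\theta},\qquad\Theta(x,\theta)=\frac{\sin\theta}{2\theta}H_\theta(x).
\]
Then $H_\pi=2F_\nu'$, and
\begin{equation}\label{eq:Poisson}
\frac1v\Im F_\nu(x+iv)=\frac{\sin v}{2v}H_{\pi-v}(x),\qquad0<v<\pi.
\end{equation}
This function of $x$ is the convolution of $\tilde\nu$ with the symmetric unimodal probability density $\sin v/[2v(\cosh x+\cos v)]$. It converges weakly to $\tilde\nu$ as $v\uparrow\pi$.

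The function $\theta\mapsto\Theta(x,\theta)$ is continuous and strictly decreasing, and it vanishes at $\pi$. For $t>0$ let $U_t(x)=\inf\{\theta\in(0,\pi):\Theta(x,\theta)\le1/t\}$, so that
\begin{equation}\label{eq:sign}
\operatorname{sgn}(U_t(x)-\theta)=\operatorname{sgn}(\Theta(x,\theta)-1/t),\qquad0<\theta<\pi.
\end{equation}
After the substitution $r=e^{-x}$, Zhong's theorem (\cite{Zhong}; see also \cite[Section 2.2]{HWU}) states that $\log_*(\sigma_t\boxtimes\nu)$ has a continuous density $p_t$, and that
\begin{equation}\label{eq:Zhong}
p_t\circ\Lambda_t=\frac{U_t}{\pi t}
\end{equation}
for some homeomorphism $\Lambda_t$ of $\R$.

A continuous probability density $p$ fails to be unimodal exactly when $p(x_2)<\min\{p(x_1),p(x_3)\}$ for some $x_1<x_2<x_3$. Thus \eqref{eq:sign} and \eqref{eq:Zhong} give the following variant of \cite[Lemma 4.1]{HWU}. This use of level sets originates with Haagerup and Thorbj{\o}rnsen \cite{HT}.

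\begin{lemma}\label{lem:dip}
Let $t>0$. The measure $\sigma_t\boxtimes\nu$ fails to be log-unimodal if and only if there are $\theta\in(0,\pi)$ and $x_1<x_2<x_3$ such that
\[
\Theta(x_2,\theta)<1/t<\min\{\Theta(x_1,\theta),\Theta(x_3,\theta)\}.
\]
\end{lemma}

\section{Log-unimodal distributions and a conserved quantity}\label{sec3}

\subsection{Counting modes}

With $r=e^x$ we have
\[
F_\nu'(x)=\int_0^\infty\frac{r\xi}{(r+\xi)^2}\,d\nu(\xi),\qquad F_\nu''(x)=\int_0^\infty\frac{r\xi(\xi-r)}{(r+\xi)^3}\,d\nu(\xi).
\]
So $N(\nu)$ is the number of real zeros of $F_\nu''$, counted with multiplicity. It may be infinite. It is at least $1$, because $F_\nu'$ is positive and vanishes at $\pm\infty$.

\begin{proposition}\label{prop:conserved}
For every probability measure $\nu$ on $\R_+$ and every $t\ge0$, we have $N(\sigma_t\boxtimes\nu)=N(\nu)$.
\end{proposition}
\begin{proof}
Since $K_\nu''\circ F_\nu=-F_\nu''/(F_\nu')^3$, the number $N(\nu)$ also counts the zeros of $K_\nu''$ in $(-\frac12,\frac12)$ with multiplicity. By \eqref{eq:add}, $K_{\sigma_t\boxtimes\nu}''=K_\nu''$.
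\end{proof}

\begin{definition}
Let $\tau$ be a probability measure on $\R_+$ such that $\tilde\tau$ has a continuous density $p$. The \emph{number of modes} $M(\tau)$ is the least $m$ for which $\R$ splits into $2m$ consecutive intervals on which $p$ is alternately non-decreasing and non-increasing. If there is no such $m$, then $M(\tau)=\infty$.
\end{definition}

Thus $M(\tau)=1$ means that $\tau$ is log-unimodal. The next proposition is a form of the classical variation diminishing property of the logistic kernel; see \cite{Karlin}. We give a proof because the multiplicities matter.

\begin{proposition}\label{prop:count}
Let $\tau$ be a probability measure on $\R_+$.
\begin{enumerate}[(1)]
\item If $\tau$ is log-unimodal, then $N(\tau)=1$.
\item If $\tilde\tau$ has a continuous density, then $N(\tau)\le2M(\tau)-1$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first recall Laguerre's rule of signs \cite[Part V]{PS}. Let $\lambda\neq0$ be an atomless signed measure on $\R_+$ which changes sign only at $\xi_1,\dots,\xi_n$, and suppose that $f(s)=\int e^{-s\xi}d\lambda(\xi)$ converges absolutely for $s>0$. Then $f$ has at most $n$ zeros in $\R_+$, counted with multiplicity. Indeed, the operation $f\mapsto e^{-s\xi_j}(e^{s\xi_j}f)'$ multiplies $\lambda$ by $\xi_j-\xi$, and by Rolle's theorem it lowers the number of zeros by at most one. After $n$ such operations the measure is nonzero and of one sign, so its transform has no zeros.

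Let $G(s)=\int s\xi e^{-s\xi}\,d\tau(\xi)$ for $s>0$. This function is analytic and non-constant, and $sG'(s)$ is bounded. With $r=e^x$, Fubini's theorem gives $F_\tau'(x)=\int_0^\infty e^{-u}G(u/r)\,du$. Therefore
\[
F_\tau''(x)=-r\int_0^\infty e^{-rs}\,sG'(s)\,ds,
\]
and $N(\tau)$ is at most the number of sign changes of $G'$.

(1) The function $x\mapsto G(e^{-x})$ is the convolution of $\tilde\tau$ with the log-concave density $\exp(-x-e^{-x})$. It is unimodal by Ibragimov's theorem, so $G'$ changes sign once.

(2) We may assume that $M(\tau)<\infty$. The density $p$ then has bounded variation and vanishes at $\pm\infty$. Integration by parts gives $G(s)=\int e^{-se^y}dp(y)$, whence $-G'(s)=\int e^{-se^y}e^y\,dp(y)$. The atomless measure $dp$ has at most $2M(\tau)-1$ sign changes. By the rule of signs, $G'$ has at most $2M(\tau)-1$ zeros.
\end{proof}

\subsection{Estimates for classical convolutions}

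\begin{definition}
A probability measure $\nu$ on $\R_+$ has \emph{monotone tails} if, for some $m>0$, the measure $\tilde\nu$ has a non-decreasing density on $(-\infty,-m)$ and a non-increasing density on $(m,\infty)$.
\end{definition}

These densities may vanish. So compactly supported measures and log-unimodal measures both have monotone tails.

\begin{lemma}\label{lem:tails}
If $\nu$ has monotone tails, then there is $x_0>0$ such that $xH_\theta'(x)<0$ for all $|x|\ge x_0$ and all $\theta\in(0,\pi]$.
\end{lemma}
\begin{proof}
We have $-H_\theta'(x)=\int g_\theta(x-y)\,d\tilde\nu(y)$, where $g_\theta(u)=\sinh u/(\cosh u-\cos\theta)^2$ is odd. There are constants $c_1,c_2>0$, independent of $\theta$, such that $c_1e^{-u}\le g_\theta(u)\le c_2e^{-u}$ for $u\ge1$. Enlarge $m$ so that $\tilde\nu((-\infty,m])>0$, and let $f$ be the density on $(m,\infty)$. For $x\ge m+1$, the interval $(m,2x-m)$ contributes
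\[
\int_0^{x-m}g_\theta(u)\,[f(x-u)-f(x+u)]\,du\ge0
\]
to $-H_\theta'(x)$. Hence
\[
-e^xH_\theta'(x)\ge c_1\int_{(-\infty,m]}e^y\,d\tilde\nu(y)-c_2e^m\,\tilde\nu([2x-m,\infty)).
\]
The right side does not depend on $\theta$ and is positive for large $x$. Negative $x$ are treated by reflection.
\end{proof}

For $\theta\in[0,\pi]$, define $\gamma=\gamma(\theta)\in[1,2]$ by $2/\gamma-\gamma=\cos\theta$. This is an increasing bijection from $[0,\pi]$ onto $[1,2]$. Writing $c=\cos\theta$ and $Y=\cosh u$, we find
\begin{equation}\label{eq:second}
\frac{d^2}{du^2}\,\frac1{\cosh u-c}=\frac{Y^2+cY-2}{(Y-c)^3}=\frac{(Y-\gamma)(Y+2/\gamma)}{(Y-c)^3}.
\end{equation}
The next lemma bounds $H_\theta$ from below at its local minima. It is the source of the optimal time.

\begin{lemma}\label{lem:key}
Let $\nu$ be supported on $[\alpha,\beta]$, and assume that $C=\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}$ lies in $(1,2)$. If $\theta\in(0,\pi)$ and $x\in\R$ satisfy $H_\theta'(x)=0$ and $H_\theta''(x)\ge0$, then
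\[
\gamma(\theta)\le C\qquad\text{and}\qquad\frac{\gamma(\theta)}{H_\theta(x)}\le2(C^2-1).
\]
\end{lemma}
\begin{proof}
Write $c=\cos\theta$ and $\gamma=\gamma(\theta)$, so that $\gamma c=2-\gamma^2$. Consider the following functions of $y$:
\[
Y=\cosh(y-x),\qquad S=\sinh(y-x),\qquad X=Y-c>0.
\]
Let $\E$ denote expectation under the probability measure proportional to $X^{-2}d\tilde\nu(y)$, and put $\bar Y=\E Y$. By \eqref{eq:second} and the hypotheses,
\[
\frac1{H_\theta(x)}=\frac{\E[X^2]}{\E X},\qquad\E S=0,\qquad\E\left[X+3c-\frac{2(1-c^2)}X\right]\ge0.
\]
The last integrand is concave in $X$ and equals $(Y-\gamma)(Y+2/\gamma)/(Y-c)$. Jensen's inequality therefore gives $\bar Y\ge\gamma$.

Let $\ell=\frac12\log(\beta/\alpha)$, so that $C=\cosh\ell$. Put $m=\log\sqrt{\alpha\beta}-x$, $A=\cosh m$ and $B=\sinh m$. On the support of $\tilde\nu$ we have
\[
P:=AY-BS=\cosh(y-x-m)\le C,\qquad Q:=AY+BS=\cosh(y-x+m)\ge1.
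\]
Moreover $\E P=\E Q=A\bar Y$. Hence
\begin{equation}\label{eq:chain}
\gamma\le\bar Y\le Z:=C/A\le C,
\end{equation}
which proves the first assertion. For the second we distinguish two cases.

\medskip\noindent
{\bf Case I:} $C-A>1-c$. Since $\gamma(1-c)=(\gamma-1)(\gamma+2)$ and $C<2$,
\[
C-A\gamma>(\gamma-1)(\gamma+2-C)\ge\gamma(\gamma-1)\ge0.
\]
In particular $\gamma(\gamma-1)\le2C(C-A\gamma)$. On the support of $\tilde\nu$,
\[
Y\le\cosh(\ell+|m|)=2AC-\cosh(\ell-|m|)\le2AC-1.
\]
It follows that
\[
\frac\gamma{H_\theta(x)}\le\gamma(2AC-1-c)=2AC\gamma+\gamma(\gamma-1)-2\le2C^2-2.
\]

\medskip\noindent
{\bf Case II:} $C-A\le1-c$. We have $\E[(C-P)(Q-1)]\ge0$ and $PQ=Y^2+A^2-1$. Thus $\E[Y^2]\le A(C+1)\bar Y-C-A^2+1$. In terms of $X$, this reads
\begin{equation}\label{eq:ratio}
\frac{\E[X^2]}{\E X}\le A(C+1)-2c-\frac{\Delta}{\bar Y-c},\qquad\Delta=(A-c)^2-(C-1)(Ac-1).
\end{equation}
Here $\Delta\ge0$, because $Ac-1\le A-c$ and $0<C-1\le A-c$. By \eqref{eq:chain}, we may therefore replace $\bar Y$ by $Z$ in \eqref{eq:ratio}. Using $C=AZ$, we obtain
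\[
\frac1{H_\theta(x)}\le\frac{C^2-A^2+1-2cZ+c^2}{Z-c}=Z-c+\frac{(A^2-1)(Z^2-1)}{Z-c}.
\]
Since $1\le\gamma\le Z$ and $c<1$,
\[
\gamma(Z-c)=\gamma Z+\gamma^2-2\le2(Z^2-1),\qquad\gamma\,\frac{Z^2-1}{Z-c}\le\gamma(Z+1)\le2Z^2.
\]
We conclude that $\gamma/H_\theta(x)\le2(Z^2-1)+2Z^2(A^2-1)=2(C^2-1)$.
\end{proof}

\section{Main results}\label{sec4}

We start with the number of modes.

\begin{theorem}\label{thm:modes}
For every probability measure $\nu$ on $\R_+$ and every $t>0$,
\[
M(\sigma_t\boxtimes\nu)\ge\frac{N(\nu)+1}2.
\]
If $\nu$ has monotone tails, then $N(\nu)$ is finite and equality holds for all sufficiently large $t$.
\end{theorem}
\begin{proof}
The inequality follows from Propositions \ref{prop:conserved} and \ref{prop:count}(2).

Suppose that $\nu$ has monotone tails. Take $x_0$ from Lemma \ref{lem:tails} and put $J=[-x_0,x_0]$. All real zeros of the analytic function $2F_\nu''=H_\pi'$ lie in the interior of $J$, so $N(\nu)<\infty$. By \eqref{eq:sign}, for every $t>0$ the function $U_t$ is non-decreasing on $(-\infty,-x_0]$ and non-increasing on $[x_0,\infty)$.

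To study $U_t$ on $J$, consider the smooth function
\[
\Phi(x,v)=\frac{\Im F_\nu(x+iv)}{\pi-v},\qquad x\in\R,\ |v|<\pi.
\]
It has the sign of $v$, it equals $\Theta(x,\pi-v)$ for $v\ge0$, and $\partial_v\Phi(x,0)=F_\nu'(x)/\pi>0$. By the implicit function theorem and compactness, there is a smooth function $v(x,\epsilon)$ on a neighborhood of $J\times\{0\}$ with $v(x,0)=0$ and $\Phi(x,v(x,\epsilon))=\epsilon$. For large $t$ we thus have $U_t(x)=\pi-v(x,1/t)$ on $J$. The derivative $U_t'=\partial_x\Phi/\partial_v\Phi$ then has the sign of
\[
h_t(x)=H_\theta'(x)\big|_{\theta=\pi-v(x,1/t)}.
\]

As $t\to\infty$, the function $h_t$ and each of its derivatives converge uniformly on $J$ to $H_\pi'$ and its corresponding derivative. A zero of $H_\pi'$ of order $k$ therefore lies in a fixed open interval on which $h_t^{(k)}$ does not vanish for large $t$. By Rolle's theorem, $h_t$ has at most $k$ zeros in that interval. On the rest of $J$ it has no zeros for large $t$. Hence $U_t'$ has at most $N(\nu)$ zeros in $J$.

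Finally, $U_t'(-x_0)>0>U_t'(x_0)$ by Lemma \ref{lem:tails}. So $U_t'$ changes sign an odd number $2m-1\le N(\nu)$ of times in $J$, and \eqref{eq:Zhong} gives $M(\sigma_t\boxtimes\nu)\le m\le(N(\nu)+1)/2$.
\end{proof}

\begin{theorem}\label{thm:criterion}
For any probability measure $\nu$ on $\R_+$, the following are equivalent.
\begin{enumerate}[(1)]
\item $\sigma_t\boxtimes\nu$ is log-unimodal for all sufficiently large $t$.
\item $\sigma_s\boxtimes\nu$ is log-unimodal for at least one $s\ge0$.
\item $N(\nu)=1$, and $\sigma_s\boxtimes\nu$ has monotone tails for at least one $s\ge0$.
\end{enumerate}
In particular, (1) holds for every log-unimodal $\nu$. For compactly supported $\nu$, it holds if and only if $N(\nu)=1$.
\end{theorem}
\begin{proof}
Clearly (1) implies (2). Propositions \ref{prop:conserved} and \ref{prop:count}(1) show that (2) implies (3). If (3) holds, then $N(\sigma_s\boxtimes\nu)=1$ by Proposition \ref{prop:conserved}. Theorem \ref{thm:modes}, applied to the initial distribution $\sigma_s\boxtimes\nu$, gives $M(\sigma_{t+s}\boxtimes\nu)=1$ for large $t$.
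\end{proof}

\begin{remark}
For a general log-unimodal $\nu$, the restriction to large $t$ cannot be dropped, by \cite[Theorem 4.9]{HWU}. The tail condition in (3) cannot be dropped either. Take $\nu=\sum_{n\ge0}w_n\delta_{2^{-n}}$, where all $w_n>0$ and $\sum_{n\ge1}2^nw_n$ is sufficiently small. The integral in \eqref{eq:N} is negative for $r\ge1$. It is close to $(1-r)/(1+r)^3$, uniformly on $(0,1]$ and in $C^1$ on $[\frac12,1]$. Thus $N(\nu)=1$, but $\sigma_t\boxtimes\nu$ is never log-unimodal by \cite[Theorem 4.5]{HWU}.
\end{remark}

Next we determine the admissible intervals and the optimal time.

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<\beta$ and $\nu_*=\frac12(\delta_\alpha+\delta_\beta)$.
\begin{enumerate}[(1)]
\item Suppose that $\beta/\alpha<7+4\sqrt3$, and define $T_{\alpha,\beta}$ by \eqref{eq:T}. Then $\sigma_t\boxtimes\nu$ is log-unimodal for every probability measure $\nu$ on $[\alpha,\beta]$ and every $t\ge T_{\alpha,\beta}$. For $0\le t<T_{\alpha,\beta}$, the measure $\sigma_t\boxtimes\nu_*$ is not log-unimodal.
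\item If $\beta/\alpha\ge7+4\sqrt3$, then $\sigma_t\boxtimes\nu_*$ is not log-unimodal for any $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $C=(\alpha+\beta)/(2\sqrt{\alpha\beta})$. The condition $\beta/\alpha<7+4\sqrt3$ is equivalent to $C<2$. When it holds, put $\theta_*=\arccos(2/C-C)$, so that $\gamma(\theta_*)=C$. Since $C\sin\theta_*=\sqrt{(C^2-1)(4-C^2)}$, formula \eqref{eq:T} becomes
\begin{equation}\label{eq:T2}
T_{\alpha,\beta}=4\theta_*\sqrt{\frac{C^2-1}{4-C^2}}=4(C^2-1)\frac{\theta_*}{C\sin\theta_*}.
\end{equation}

\noindent
{\bf Step 1.} We claim that $\theta/(\gamma(\theta)\sin\theta)$ is non-decreasing on $(0,\pi)$. Differentiating $2/\gamma-\gamma=\cos\theta$ and using $2/\gamma+\gamma=\sqrt{9-\sin^2\theta}$, we find that its logarithmic derivative is
\[
\left(\frac1\theta-\cot\theta\right)-\left(\frac9{\sin^2\theta}-1\right)^{-1/2}.
\]
The function $\sin^{-2}\theta-\theta^{-2}=\sum_{n\ne0}(\theta-n\pi)^{-2}$ is even and convex on $(-\pi,\pi)$, so it is at least its value $1/3$ at the origin. Integration shows that the first term above is at least $\theta/3$. The same bound shows that the subtracted term is at most $\theta/3$. This proves the claim.

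\medskip\noindent
{\bf Step 2.} Let $C<2$, let $\nu$ be supported on $[\alpha,\beta]$, and suppose that $\sigma_t\boxtimes\nu$ is not log-unimodal for some $t>0$. Take $\theta,x_1,x_2,x_3$ from Lemma \ref{lem:dip}. The minimum of $H_\theta$ on $[x_1,x_3]$ is attained at an interior point $x$, and $\Theta(x,\theta)<1/t$. Lemma \ref{lem:key} applies at $x$. It gives $\theta\le\theta_*$ and
\[
t<\frac{2\theta}{H_\theta(x)\sin\theta}\le4(C^2-1)\frac\theta{\gamma(\theta)\sin\theta}\le T_{\alpha,\beta},
\]
where the last inequality uses Step 1 and \eqref{eq:T2}.

\medskip\noindent
{\bf Step 3.} Now let $C>1$ be arbitrary, let $\nu=\nu_*$, and suppose that $\sigma_t\boxtimes\nu_*$ is log-unimodal. Then $t>0$. The function $U_t$ is unimodal and symmetric about $x_*=\log\sqrt{\alpha\beta}$, so its maximum is $\theta=U_t(x_*)\in(0,\pi)$. By \eqref{eq:sign}, $\Theta(x,\theta)\le1/t=\Theta(x_*,\theta)$ for all $x$. Hence $H_\theta''(x_*)\le0$, and \eqref{eq:second} with $Y=C$ gives $C\le\gamma(\theta)<2$. This proves (2). It also gives $\theta\ge\theta_*$, and therefore
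\[
t=\frac1{\Theta(x_*,\theta)}\ge\frac1{\Theta(x_*,\theta_*)}=\frac{2\theta_*}{\sin\theta_*}\left(2C-\frac2C\right)=T_{\alpha,\beta}.
\]
This completes the proof of (1).
\end{proof}

Let $S(0,t)$ be the centered semicircle law of variance $t$. Hasebe and Ueda proved that $\mu\boxplus S(0,t)$ is unimodal for $t\ge4D^2$ when the support of $\mu$ has diameter $D$, and they asked for the best constant \cite[Theorem 3.2 and Problem 3.3]{HU18}.

\begin{corollary}\label{cor:additive}
If a probability measure $\mu$ on $\R$ is supported on an interval of length $D>0$, then $\mu\boxplus S(0,t)$ is unimodal for all $t\ge D^2$. The bound $D^2$ is optimal.
\end{corollary}
\begin{proof}
Put $I_v(x)=\int((x-y)^2+v^2)^{-1}d\mu(y)$. By Biane's formula \cite{Bia97b}, the density of $\mu\boxplus S(0,t)$ is continuous, and its composition with a homeomorphism of $\R$ equals $(\pi t)^{-1}\inf\{v>0:I_v(x)\le1/t\}$. Suppose that it is not unimodal. As in Lemma \ref{lem:dip}, there are $v>0$ and $x_1<x_2<x_3$ with
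\[
I_v(x_2)<1/t<\min\{I_v(x_1),I_v(x_3)\}.
\]
The same inequalities hold with some $t'>t$ in place of $t$.

Let $\nu_\epsilon$ be the image of $\mu$ under $y\mapsto e^{\epsilon y}$. Its function $\Theta$ satisfies $\epsilon^2\Theta(\epsilon x,\epsilon v)\to I_v(x)$ as $\epsilon\downarrow0$. By Lemma \ref{lem:dip}, $\sigma_{\epsilon^2t'}\boxtimes\nu_\epsilon$ is not log-unimodal for small $\epsilon$. Theorem \ref{thm:sharp} and \eqref{eq:T2} with $C=\cosh(\epsilon D/2)$ give $\epsilon^2t'<\epsilon^2D^2(1+o(1))$. Hence $t<t'\le D^2$.

For $\mu=\frac12(\delta_{-1}+\delta_1)$, unimodality holds exactly when $t\ge4=D^2$ \cite[Example 2.1]{HU18}. Scaling gives optimality for every $D$.
\end{proof}

\begin{remark}
The discussion after \cite[Problem 3.3]{HU18} states the lower bound $2$ for the constant, on the basis of this same example. Since $t=4$ and $D=2$ there, the example gives the lower bound $1$.
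\end{remark}

The obstruction in Theorem \ref{thm:sharp}(2) disappears as soon as the semigroup has jumps. The following is a multiplicative counterpart, with initial distributions, of the large time theorem in \cite{HS}.

\begin{theorem}\label{thm:jumps}
Let $\mu$ be a compactly supported $\boxtimes$-infinitely divisible law on $\R_+$. The following are equivalent.
\begin{enumerate}[(1)]
\item For every compactly supported probability measure $\nu$ on $\R_+$, the law $\mu^{\boxtimes t}\boxtimes\nu$ is log-unimodal for all sufficiently large $t$.
\item The measure $\rho$ in \eqref{eq:LK} is nonzero.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\rho=0$, then (1) fails by Theorem \ref{thm:sharp}(2). Assume that $\rho\ne0$, and put $\tau=\mu^{\boxtimes t}\boxtimes\nu$, so that $L_\tau=tL_\mu+L_\nu$.

\medskip\noindent
{\bf Step 1.} As $\nu$ has compact support, $\Sigma_\nu$ is analytic at $0$ with $\Sigma_\nu(0)>0$. So $L_\nu$ is analytic at $\frac12$. Reflecting $\tilde\nu$ replaces $L_\nu(a)$ by $-L_\nu(-a)$, so $L_\nu$ is analytic at $-\frac12$ as well. The same applies to $L_\mu$. By \eqref{eq:LK} and continuity, on $[-\frac12,\frac12]$ we have
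\[
L_\mu'\ge\int(|s|+\tfrac12)^{-2}d\rho(s)>0,\qquad L_\mu'''\ge6\int(|s|+\tfrac12)^{-4}d\rho(s)>0.
\]
Choose $\delta\in(0,\frac12)$ so that $L_\mu$ and $L_\nu$ are analytic, and $\Re L_\mu'$ and $\Re L_\mu'''$ are positive, on a neighborhood of
\[
\Pi=\{a+ib:|a|\le\tfrac12+\delta,\ 0\le b\le\delta\}.
\]
Write $\Im L_\tau(a+ib)=bV_t(a,b)$, where $V_t(a,b)=\int_0^1\Re L_\tau'(a+iub)\,du$. There are $c_1,c_2>0$ such that, for all large $t$,
\[
V_t\ge c_1t,\qquad|\partial_aV_t|\le c_2V_t,\qquad\partial_a^2V_t>0\qquad\text{on }\Pi.
\]
These bounds persist when $\delta$ is decreased. So we may assume first that $2\pi c_2\delta<1$, and then that $c_1t>\delta^{-2}$.

The function $K_\tau=K_0+L_\tau$ continues analytically from $(-\frac12,\frac12)$ to $\Pi\cap\C^+$, and there
\[
\phi(a,b):=\pi-\Im K_\tau(a+ib)=W(a,b)-bV_t(a,b),\qquad W(a,b)=\int_{-1/2}^{1/2}\frac{b\,ds}{(a-s)^2+b^2}.
\]
On $\partial\Pi\cap\C^+$ we have $W\le b\delta^{-2}$, and hence $\phi<0$.

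\medskip\noindent
{\bf Step 2.} Fix $b\in(0,\delta]$. We show that $\phi(\cdot,b)$ takes each positive value at most twice. The derivative
\[
\partial_aW=\frac b{(a+\frac12)^2+b^2}-\frac b{(a-\frac12)^2+b^2}
\]
decreases on $[-\frac12,\frac12]$, so $\phi(\cdot,b)$ is strictly concave there. For $\frac12\le a\le\frac12+\delta$, put $d=|a+ib-\frac12|$. Then $d^2\le2\delta^2<\frac12$, and
\[
-\partial_aW\ge\frac b{d^2}-b\ge\frac b{2d^2},\qquad W\le\int_0^\infty\frac{b\,du}{d^2+u^2}=\frac{\pi b}{2d}.
\]
Thus $-\partial_aW\ge W/(\pi d)>c_2W$, which gives $\partial_a\phi<-c_2\phi$. In the same way, $\partial_a\phi>c_2\phi$ for $-\frac12-\delta\le a\le-\frac12$. Consequently the set $\{a:\phi(a,b)>0\}$, if nonempty, is an interval containing at most one critical point of $\phi(\cdot,b)$. Rolle's theorem gives the assertion.

\medskip\noindent
{\bf Step 3.} For $x\in\R$, the curve $v\mapsto F_\tau(x+iv)$, $0\le v<\pi$, starts in $(-\frac12,\frac12)$ and lies in $\C^+$ for $v>0$. As long as it stays in $\Pi$, analytic continuation gives $K_\tau(F_\tau(x+iv))=x+iv$. So $\phi=\pi-v>0$ along the curve, and by Step 1 it never reaches $\partial\Pi\cap\C^+$. The identity therefore holds for all $v\in[0,\pi)$.

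Fix $v\in(0,\pi)$. The map $x\mapsto F_\tau(x+iv)$ is injective, with values in $\{\phi=\pi-v\}$. By Step 2, the function $x\mapsto\Im F_\tau(x+iv)$ takes each value at most twice. It is continuous and positive and vanishes at $\pm\infty$, so it is unimodal. Letting $v\uparrow\pi$ in \eqref{eq:Poisson}, we see that $\tilde\tau$ is unimodal.
\end{proof}

We turn to symmetric initial distributions. The case $k=0$ of the next theorem is \cite[Theorem 4.2]{HWU}.

\begin{theorem}\label{thm:symmetric}
Let $\mu$ be $\boxtimes$-infinitely divisible. Suppose that in \eqref{eq:LK} we have $\kappa_0=0$ and $d\rho(s)=k(|s|)\,ds$, where $k\ge0$ is non-decreasing on $[\frac12,\infty)$. Then $\mu^{\boxtimes t}\boxtimes\nu$ is multiplicatively symmetric and log-unimodal for every $t>0$ and every multiplicatively symmetric log-unimodal probability measure $\nu$.
\end{theorem}
\begin{proof}
The hypothesis passes to $\mu^{\boxtimes t}$, so it suffices to consider $\tau=\mu\boxtimes\nu$. The functions $F_\nu$ and $L_\mu$ are odd. By \eqref{eq:add}, $F_\tau$ is odd, so $\tilde\tau$ is symmetric by \eqref{eq:Poisson}. Put $\Omega=\{x+iv:x>0,\ 0<v<\pi\}$.

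Wintner's theorem and \eqref{eq:Poisson} give $\Im F_\nu'=\partial_x\Im F_\nu\le0$ on $\Omega$. Hence $\partial_v\Re F_\nu\ge0$, and $\Re F_\nu(x+iv)\ge F_\nu(x)>0$ there. So $F_\nu$ maps $\Omega$ into the open first quadrant. In that quadrant $\Im L_\mu'\ge0$. Indeed,
\[
\Im L_\mu(a+ib)=\kappa_1b+\int\frac{b\,d\rho(s)}{(s-a)^2+b^2},
\]
the measure $\rho$ is a positive mixture of the measures $\mathbf 1_{\{|s|>s_0\}}ds$, and for $a,b,s_0>0$,
\[
\partial_a\int_{|s|>s_0}\frac{b\,ds}{(s-a)^2+b^2}=\frac b{(a-s_0)^2+b^2}-\frac b{(a+s_0)^2+b^2}>0.
\]

Let $\omega$ be the subordination map, so that $F_\tau=F_\nu\circ\omega$. By \eqref{eq:add},
\begin{equation}\label{eq:sub}
z=\omega(z)+L_\mu(F_\nu(\omega(z)))
\end{equation}
on $\R$, and hence on $\St$. Both $F_\nu$ and $L_\mu$ preserve the imaginary axis, so $\Re\omega(z)=0$ forces $\Re z=0$. Also $\omega=K_\nu\circ F_\tau>0$ on $\R_+$. By connectedness, $\Re\omega(z)>0$ whenever $\Re z>0$. Since $\Im F_\tau(z)$ and $\Im F_\nu(z)$ have the sign of $\Im z$, we conclude that $\omega(\Omega)\subset\Omega$.

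For $z\in\Omega$ put $f=F_\nu'(\omega(z))$ and $g=L_\mu'(F_\nu(\omega(z)))$, so that $\Im f\le0\le\Im g$. Differentiating \eqref{eq:sub} gives $(1+fg)\,\omega'(z)=1$. Therefore
\[
\Im F_\tau'(z)=\Im\frac f{1+fg}=\frac{\Im f-|f|^2\Im g}{|1+fg|^2}\le0.
\]
Thus the even function $x\mapsto\Im F_\tau(x+iv)$ is unimodal for each $v\in(0,\pi)$. Letting $v\uparrow\pi$ completes the proof.
\end{proof}

For example, the positive Boolean stable law of index $q\in(0,1)$ has $\Sigma$-transform $(-z)^{(1-q)/q}$. It satisfies the hypothesis with $\kappa_1=0$ and $k=(1-q)/q$.

Our last example shows that symmetry and log-unimodality of $\mu$ alone are not enough. It is suggested by the law of large numbers of Haagerup and M\"oller \cite{HM}, whose limit law has quantile function $u\mapsto L_\mu(u-\frac12)$ on the logarithmic scale.

\begin{example}\label{ex:counter}
Let $\tilde\mu$ be uniform on $[-6,6]$, so that $\mu$ is multiplicatively symmetric and log-unimodal. We claim that $\tau=\mu\boxtimes\mu$ is not log-unimodal. Direct computation gives
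\[
F_\mu(x)=\frac1{12}\log\frac{e^{x+6}+1}{e^x+e^6},\qquad K_\mu(a)=\log\frac{\sinh(3+6a)}{\sinh(3-6a)}.
\]
By \eqref{eq:add}, $K_\tau=2K_\mu-K_0$. Since $10<\sinh3<\cosh3<11$,
\[
K_\tau'''(0)=\frac{1728\cosh3}{\sinh^33}-32<0.
\]
As $F_\tau$ is odd, we get $F_\tau''(0)=0$ and $F_\tau'''(0)=-F_\tau'(0)^4K_\tau'''(0)>0$. So $F_\tau'$ has a strict local minimum at $0$ and a local maximum on each side of it. Hence $N(\tau)\ge3$, and the claim follows from Proposition \ref{prop:count}(1).
\end{example}

\begin{problem}
Characterize the multiplicatively symmetric laws $\mu$ such that $\mu\boxtimes\nu$ is log-unimodal for every multiplicatively symmetric log-unimodal $\nu$.
\end{problem}

\end{document}
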